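# A Conditional Quasi-Polynomial Dichotomy for Negative Selection with Arbitrary Fixed-Size Chunk Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative selection algorithm labels a string as anomalous if it is matched by a detector that matches no training string. Elberfeld and Textor showed how to compute this label in polynomial time for $r$-chunk and $r$-contiguous detectors, which inspect $r$ adjacent positions. Here we consider every detector type that prescribes symbols at exactly $r$ positions, with no restriction on which positions and symbols are permitted. We assume that 3-SAT needs circuits of size $2^{n^\delta}$ for some $\delta>0$ and all large $n$. Under this assumption, training and classification together are possible in quasi-polynomial time if and only if all detectors matching a given string can be listed in quasi-polynomial time.

The proof is a randomized reduction with advice that embeds 3-SAT into the hitting set problem restricted to an arbitrary large family of equal-size sets. It also applies to full-length detectors over at least three symbols that match through windows of $r$ positions. Under the same assumption, no such rule admits quasi-polynomial negative selection and tolerates a constant mutation rate, unless $r$ is polylogarithmic in the string length. Finally, we show that equal size is essential: there are antichains of more than quasi-polynomially many windows whose chunk detectors have quasi-polynomial classification circuits.

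*Key words:* negative selection, chunk detectors, artificial immune systems, hitting sets, conditional lower bounds

## 1. Introduction

A T cell is released into the body only after it has been screened against the body's own proteins. Forrest et al. [2] turned this screening into a method for anomaly detection. Given a *self-set* $S\subseteq\Sigma^\ell$ of normal strings, one discards every *detector* that matches a member of $S$. A new string $m$ is labeled *nonself* if one of the remaining detectors matches it.

What such a classifier can learn depends on its detectors, and so does its cost. Two types are classical. An $r$-chunk detector prescribes the symbols in one interval of $r$ positions [4]. An $r$-contiguous detector is a whole string, and it matches the strings that agree with it on some such interval [3]. Elberfeld and Textor [1] showed that both types can be trained in time $O(|S|\ell r|\Sigma|)$, although the number of detectors is exponential in $r$.

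Intervals are a rigid notion of similarity, since one substitution destroys a match on a whole interval. It is natural to allow gaps, mismatches, or other sets of contact positions, and to ask for which choices negative selection remains efficient. There is one obvious sufficient condition. If the detectors that match $m$ can be listed quickly, then each of them can be checked against $S$. One might hope that a carefully designed detector type, with algebraic or recursive structure, would allow an algorithm that is much faster than this enumeration.

### 1.1. Contribution of This Paper

We rule out this hope, up to quasi-polynomial factors, for all chunk detectors of fixed size. The lower bounds use two hypotheses, stated precisely in Section 2.3. Hypothesis H says that 3-SAT needs circuits of size $2^{n^{\Omega(1)}}$, and Hypothesis H⁺ says that it needs size $2^{\Omega(n)}$. All lower bounds concern the combined cost of training on $S$ and classifying one string.

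(1) *Chunk detectors of fixed size.* Consider any set of detectors, each prescribing symbols at exactly $r$ positions. Under H, negative selection is possible in quasi-polynomial time exactly when the detectors matching a given string can be listed in quasi-polynomial time. Under H⁺, if some string is matched by $\mu$ detectors and $\mu$ exceeds every quasi-polynomial in $\ell$, the cost is at least $2^{(\log\mu)^{1-o(1)}}$ (Theorem 3.1). The detector set need not be symmetric, closed under any operation, or even computable.

(2) *Full-length detectors.* Replace the intervals of the $r$-contiguous rule by any family of $r$-element sets, called windows. Over at least three symbols, the same lower bounds hold with $\mu$ equal to the number of windows (Theorem 4.1). Under H⁺, every such rule that tolerates a constant mutation rate therefore has cost at least $2^{r^{1-o(1)}}$ once $r$ exceeds every power of $\log\ell$ (Corollary 4.3). For these rules, the exponential dependence on $r$ that was removed in [1] returns almost in full.

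(3) *Chunk detectors of variable size.* Without any hypothesis, we construct antichains of more than quasi-polynomially many windows whose chunk detectors have quasi-polynomial classification circuits (Theorem 5.1). Thus the restriction to equal size cannot be dropped from our circuit lower bound.

The reduction behind (1) and (2) is unconditional and is a statement about arbitrary set systems (Theorem 3.2). Any large family of equal-size sets can simulate 3-SAT when we ask for a member that intersects each of a list of given sets. By complementation, the same holds when we ask for a member that contains none of a list of forbidden sets.

| detectors | windows | cost of negative selection | source |
|---|---|---|---|
| chunk or full-length | intervals | polynomial | [1] |
| chunk | all $r$-sets | NP-complete | see [9] |
| chunk | any $r$-sets | quasi-polynomial iff listing is, under H | Theorem 3.1 |
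| full-length, at least three symbols | any $r$-sets | quasi-polynomial only if the number of windows is, under H | Theorem 4.1 |
| chunk | certain large antichains | quasi-polynomial circuits | Theorem 5.1 |

Table 1: Earlier results and the results of this paper.

### 1.2. Related Work on the Complexity of Negative Selection

Finding an $r$-contiguous detector was once suspected to be NP-hard [5], until Elberfeld and Textor gave polynomial-time algorithms [1]. The closest work to ours is by Liśkiewicz and Textor [6]. They proved that, for any detector type, exhaustive negative selection can be simulated efficiently if and only if an associated decision problem is tractable, and they analyzed this problem for individual types. We determine when it is tractable in quasi-polynomial time for all fixed-size chunk types at once. Automata constructions for general matching rules were developed in [7, 8], where the automata may be exponentially large. Our lower bounds apply to all algorithms.

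When all $r$-sets are allowed, classification amounts to finding a short consistent conjunction, whose hardness is classical [9]. Hardness can also be derived from size alone in some structured families. A graph with many maximal independent sets has a large induced matching [10]. Yolov [11] extended this to matching minors in hypergraphs of bounded rank. Such a matching supplies pairs of mutually exclusive positions, which can act as Boolean variables. Our families have no rank bound, and our proof does not use exclusive pairs.

The idea of proving nonuniform hardness for an unknown large family appears in the work of Papadimitriou, Schapira and Singer [12], who use the Sauer–Shelah lemma. That lemma alone does not suffice here, for reasons explained in Section 3.

Our reduction starts from the PCP theorem of Moshkovitz and Raz [14]. It samples positions at a rate tuned to a distance, as is done in nearest neighbor search [13]. Section 5 uses the Nisan–Wigderson generator [15], Trevisan's reconstruction method [16] in the XOR-based form also found in [17], Levin's proof of the XOR lemma [18], and Braverman's theorem [19].

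### 1.3. Organization of This Paper

Section 2 defines the detector types and states the hypotheses and cited theorems. Section 3 proves the reduction and the dichotomy. Section 4 transfers the lower bounds to full-length detectors, and Section 5 treats variable sizes.

## 2. Preliminaries

### 2.1. Strings, Windows and Positive Formulas

We fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. Logarithms are binary, $[\ell]=\{1,\dots,\ell\}$, and throughout the paper $\lambda=\lceil\log\ell\rceil$. A quantity is *quasi-polynomial* in $N$ if it is at most $2^{(\log N)^{O(1)}}$.

A *window* is a set $X\subseteq[\ell]$, and $s[X]$ is the restriction of the string $s$ to $X$. A family of windows is *uniform* if all its members have the same size. On a uniform family,
$$\operatorname{dist}(X,Y)=|X\setminus Y|=|Y\setminus X|$$
is a metric with integer values at most $\ell/2$. A family is an *antichain* if no member contains another.

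A *positive formula* $G$ is a set of subsets of $[\ell]$, called *clauses*. A window *satisfies* $G$ if it intersects every clause. The conjunction of positive formulas is their union. Their disjunction is again a positive formula: take all unions of one clause from each. Under disjunction, the numbers of clauses at most multiply.

### 2.2. Detector Types

**Definition 2.1 (chunk detector).** A *chunk detector* is a pair $(X,u)$ of a window $X$ and an assignment $u\in\Sigma^X$. Its *size* is $|X|$. It *matches* $s\in\Sigma^\ell$ if $s[X]=u$. A *fixed-size chunk type* $\mathcal D$ specifies, for all $r\le\ell$, an arbitrary set $\mathcal D(\ell,r)$ of chunk detectors of size $r$. Its *multiplicity* $\mu(\ell,r)$ is the largest number of detectors in $\mathcal D(\ell,r)$ that match a single string.

The classical $r$-chunk detectors have multiplicity $\ell-r+1$.

**Definition 2.2 (full-length detector).** A *window rule* $\mathcal W$ specifies, for all $r\le\ell$, an arbitrary family $\mathcal W(\ell,r)$ of windows of size $r$. Its detectors are the strings $d\in\Sigma^\ell$, and $d$ *matches* $s$ if $d[X]=s[X]$ for some $X\in\mathcal W(\ell,r)$.

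In both cases, the *classification problem* has input $r$, $S\subseteq\Sigma^\ell$ and $m\in\Sigma^\ell$. It asks whether $m$ is *nonself*, that is, whether some detector matches $m$ and no member of $S$. A *classification circuit* solves this problem for fixed $\ell$ and $r$ and all self-sets up to a given cardinality. Time and circuit size are measured against the input length.

Let $G(S,m)$ be the positive formula with the clause $\{i: s[i]\ne m[i]\}$ for each $s\in S$. Given a set of chunk detectors, let $W_m$ be the family of windows $X$ for which $(X,m[X])$ is a detector.

**Fact 2.3.** *With chunk detectors, $m$ is nonself if and only if some member of $W_m$ satisfies $G(S,m)$. For every $m$, every positive formula $G$ equals $G(S,m)$ for an easily computed $S$ with one string per clause.*

*Proof.* The detector $(X,m[X])$ fails to match $s$ exactly when $X$ intersects the clause of $s$. To realize a clause, change $m$ at precisely the positions of that clause. □

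### 2.3. Hypotheses and Cited Results

Let $\Gamma(n)$ be the smallest size of a Boolean circuit that decides satisfiability of 3-CNF formulas with at most $n$ clauses, encoded in $O(n\log n)$ bits.

**Hypothesis H.** There is a $\delta>0$ with $\Gamma(n)\ge2^{n^\delta}$ for all sufficiently large $n$.

**Hypothesis H⁺.** There is a $\delta>0$ with $\Gamma(n)\ge2^{\delta n}$ for all sufficiently large $n$.

H⁺ is a nonuniform, almost-everywhere form of the Exponential Time Hypothesis [20], and it implies H. A bounded-error randomized algorithm can be turned into circuits with polynomial overhead, by taking the majority of repeated runs and fixing the random bits [21]. Our circuit lower bounds therefore also hold for randomized algorithms.

A *label cover instance* is a bipartite multigraph $(U,V,E)$ with a label length $D\ge1$ and a partial map $\pi_e:\{0,1\}^D\to\{0,1\}^D$ for every edge $e$. Labels $\alpha$ at $u\in U$ and $\beta$ at $v\in V$ *satisfy* the edge $e=(u,v)$ if $\pi_e(\alpha)=\beta$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

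**Theorem 2.4 (Moshkovitz and Raz [14]).** *Fix $\gamma>0$. From a 3-CNF formula $\psi$ with at most $n$ clauses and a number $0<\varepsilon\le1/2$, one can compute in time $n^{O(1)}2^{(1/\varepsilon)^{O(1)}}$ a label cover instance with $1\le|E|\le n^{1+\gamma}(1/\varepsilon)^{O(1)}$ and $D\le(1/\varepsilon)^{O(1)}$. Its value is $1$ if $\psi$ is satisfiable and at most $\varepsilon$ otherwise.*

**Theorem 2.5 (Braverman [19]).** *For every depth $d$ there is a constant $c$ with the following property. Consider a distribution on bit strings in which any $(\log s)^c$ or fewer bits are jointly uniform, where $s\ge4$. Every unbounded fan-in AND/OR/NOT circuit of depth $d$ and size at most $s$ has the same acceptance probability under this distribution as under the uniform one, up to an additive error of $1/4$.*

## 3. Negative Selection with Chunk Detectors of Fixed Size

This section proves our main result.

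**Theorem 3.1.** *Let $\mathcal D$ be any fixed-size chunk type.*

*(a) Assume H. If $\mathcal D$ has classification circuits of quasi-polynomial size, then $\max_r\mu(\ell,r)$ is quasi-polynomial in $\ell$.*

*(b) Assume H. The classification problem for $\mathcal D$ is solvable in quasi-polynomial time if and only if, given $r$ and $m\in\Sigma^\ell$, the detectors in $\mathcal D(\ell,r)$ that match $m$ can be listed in time quasi-polynomial in $\ell$.*

*(c) Assume H⁺. For every $0<\gamma<1$ there is a constant $c$, independent of $\mathcal D$, with the following property. If $\ell\ge4$ and $\log\mu(\ell,r)\ge\lambda^c$, then every classification circuit for self-sets of up to $2^{\lambda^c}$ strings has size at least $2^{(\log\mu(\ell,r))^{1-\gamma}}$.*

All three parts rest on the following unconditional reduction.

**Theorem 3.2.** *For every $\gamma>0$ there are a constant $c$ and a randomized algorithm with the following property. For every $\ell\ge4$ and every nonempty uniform family $W$ of subsets of $[\ell]$, there is an advice string of $O(\ell)$ bits. Given this advice and a 3-CNF formula $\psi$ with at most $n$ clauses, where $n\ge1$ and*
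$$n^{1+\gamma}\lambda^c\le\log|W|,$$
*the algorithm outputs a positive formula $G$ in time $2^{\lambda^c}$. With probability at least $2/3$, some member of $W$ satisfies $G$ if and only if $\psi$ is satisfiable.*

The difficulty is that self strings provide no negation. By the Sauer–Shelah lemma, a large family realizes every pattern on some large set of positions. But a window that contains all these positions satisfies every nonempty clause on them. In a family of $r$-sets, the absence of position $i$ is equivalent to the presence of $r$ other positions, yet writing this threshold condition as a positive formula can take exponentially many clauses.

We use equal size in a different way. Relative to a reference window $X_0$, a window gains exactly as many positions as it loses. A random condition that asks both for a gain and for the absence of a loss therefore cannot be easy for any window. We will tune such a condition so that many windows attain the best possible probability of meeting it. The first lemma finds these windows.

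**Lemma 3.3.** *Let $W$ be uniform with $|W|\ge2^\lambda$ and $\ell\ge4$. There are $X_0\in W$, an integer $a\ge1$, and a family $W'\subseteq W$ with $|W'|\ge|W|^{1/\lambda}/\ell$ such that*

1. *$\operatorname{dist}(X,X_0)=a$ for all $X\in W'$, and*
2. *$\operatorname{dist}(X,Y)\ge a/2$ for all distinct $X,Y\in W'$.*

*Proof.* Let $\operatorname{vol}(\rho)$ be the largest cardinality of a closed ball of radius $\rho$ in the metric space $W$. We have $\operatorname{vol}(1/2)=1$ and $\operatorname{vol}(2^{\lambda-1})=|W|$. Hence one of the $\lambda$ radii $\rho\in\{1,2,4,\dots,2^{\lambda-1}\}$ satisfies
$$\operatorname{vol}(\rho)\ge|W|^{1/\lambda}\operatorname{vol}(\rho/2).$$
Take a largest ball of radius $\rho$, and let $X_0$ be its center. Inside this ball, choose a maximal set $P$ that contains $X_0$ and has pairwise distances greater than $\rho/2$. The balls of radius $\rho/2$ around the members of $P$ cover the large ball, so $|P|\ge|W|^{1/\lambda}\ge2$.

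The set $P\setminus\{X_0\}$ has at least $|W|^{1/\lambda}/2$ members, and their distances from $X_0$ take at most $\ell/2$ values. Let $a$ be the most frequent value, and let $W'$ consist of the members at that distance. Since $a\le\rho$, both properties hold. □

The second lemma provides random formulas that behave like a budget. Any prescribed small collection of them can probably be satisfied, but no window satisfies many more.

**Lemma 3.4.** *Let $W$ be uniform with $\ell\ge4$ and $k=\log|W|\ge16\lambda^2$, and put $t=k/(16\lambda^2)$. There is a distribution on positive formulas with $2^{O(\lambda^2)}$ clauses, called tests, with the following properties.*

*(i) Given at most $t$ independent tests, with probability at least $0.9$ some member of $W$ satisfies all of them.*

*(ii) Given at most $\ell^2$ independent tests, with probability at least $0.9$ every member of $W$ satisfies fewer than $32\lambda t$ of them.*

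*The distribution depends only on $\ell$ and on the pair $(X_0,a)$ from Lemma 3.3.*

*Proof.* Let $X_0$, $a$ and $W'$ be as in Lemma 3.3. We build the tests in three steps and then verify the two properties.

*Construct probes:* Choose $R\subseteq[\ell]$ by including each position independently with probability $1-2^{-1/a}$. Then $R$ misses a fixed set of $j$ positions with probability $2^{-j/a}$. The *probe* given by $R$ has a clause $\{i\}$ for every $i\in R\cap X_0$, and the further clause $R\setminus X_0$. Since $|W|\ge2$ implies $|X_0|<\ell$, it has at most $\ell$ clauses.

A window $X$ satisfies the probe exactly when
$$R\cap(X_0\setminus X)=\emptyset\qquad\text{and}\qquad R\cap(X\setminus X_0)\ne\emptyset .$$
These two events are independent. For $X\in W$, both set differences have size $\operatorname{dist}(X,X_0)$. With $\theta=2^{-\operatorname{dist}(X,X_0)/a}$ we obtain
$$\Pr[X\text{ satisfies the probe}]=\theta(1-\theta)\le\tfrac14, \tag{1}$$
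with equality for $X\in W'$.

Now let $X,Y\in W'$ be distinct. Put $j_1=|(X\setminus Y)\cap X_0|$ and $j_2=|(X\setminus Y)\setminus X_0|$, so that $j_1+j_2\ge a/2$. The union of $X_0\setminus X$ and $X_0\setminus Y$ has size $a+j_1$, so $R$ misses both sets with probability $\frac12 2^{-j_1/a}$. The union of $X\setminus X_0$ and $Y\setminus X_0$ has size $a+j_2$, so $R$ intersects both sets with probability
$$1-\tfrac12-\tfrac12+\tfrac12 2^{-j_2/a}=\tfrac12 2^{-j_2/a}.$$
Consequently,
$$\Pr[X\text{ and }Y\text{ satisfy the probe}]=\tfrac14 2^{-(j_1+j_2)/a}\le\tfrac1{4\sqrt2}<0.18 .$$
By inclusion–exclusion, both windows violate the probe with probability at most $0.68$.

*Combine probes into filters:* A *filter* is the disjunction of $w=24\lambda$ independent probes. Put $f=(3/4)^w$, so that $2^{-10\lambda}\le f\le1/2$. By (1), every member of $W$ violates a filter with probability at least $f$, with equality on $W'$. Because $(0.68/0.75)^8<1/2$, two distinct members of $W'$ both violate it with probability at most
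$$0.68^w\le2^{-3\lambda}f\le f/\ell^3 .$$

*Combine filters into tests:* A *test* is the conjunction of $g=\lceil3\lambda/f\rceil$ independent filters. It has at most $g\ell^w=2^{O(\lambda^2)}$ clauses. Put $p=(1-f)^g$. From $3\lambda\le fg\le4\lambda$ and $4^{-f}\le1-f\le2^{-f}$ we get
$$2^{-8\lambda}\le p\le2^{-3\lambda}. \tag{2}$$
Every member of $W$ satisfies a test with probability at most $p$, with equality on $W'$. Two distinct members of $W'$ both satisfy it with probability at most
$$(1-2f+f/\ell^3)^g\le p^2(1+4f/\ell^3)^g\le p^2e^{16\lambda/\ell^3}. \tag{3}$$

*Verify (i):* Take $j\le t$ independent tests, and let $N$ count the members of $W'$ that satisfy all of them. By Lemma 3.3 and (2),
$$\mathbb E N=|W'|p^j\ge2^{k/\lambda-\lambda-8\lambda t}=2^{k/(2\lambda)-\lambda}\ge2^{7\lambda}.$$
Since $16\lambda j\le k\le\ell$, inequality (3) gives $\mathbb E N^2\le\mathbb E N+e^{1/\ell^2}(\mathbb E N)^2$. By the Cauchy–Schwarz inequality,
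$$\Pr[N>0]\ge\frac{(\mathbb E N)^2}{\mathbb E N^2}\ge\frac1{2^{-7\lambda}+e^{1/\ell^2}}\ge0.9 .$$

*Verify (ii):* Let $j=\lceil32\lambda t\rceil=\lceil2k/\lambda\rceil$. By (2), a fixed member of $W$ satisfies at least $j$ of the tests with probability at most $(\ell^2p)^j\le2^{-\lambda j}\le2^{-2k}$. A union bound over the $2^k$ members of $W$ gives a failure probability of at most $2^{-k}\le0.1$. □

The bounds in (i) and (ii) differ by the factor $32\lambda$. The gap in Theorem 2.4 can absorb this factor.

*Proof (Theorem 3.2).* Let $k$ and $t$ be as in Lemma 3.4. For $c\ge6$, the assumption on $n$ implies $k\ge16\lambda^2$. Since $\lambda\ge2$, constant factors can be absorbed into powers of $\lambda$.

*Construct a label cover instance:* Put $z=512\lambda$, and apply Theorem 2.4 to $\psi$ with $\varepsilon=1/(4z)$. Let $q$ be the power of two with $zD\le q<2zD$. Then $D,q\le\lambda^{O(1)}$ and $|E|\le n^{1+\gamma}\lambda^{O(1)}$. For sufficiently large $c$, this gives $|E|q\le t$. Replace every edge by $\lfloor t/(|E|q)\rfloor$ parallel copies. This preserves the value, and the new edge set, again called $E$, satisfies
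$$t/2\le|E|q\le t. \tag{4}$$
We read each label $\beta\in\{0,1\}^D$ as the coefficient vector of a polynomial of degree less than $D$ over $\mathbb F_q$.

*Attach tests to the edges:* Draw an independent test $T_{e,x,y}$ for every $e\in E$ and all $x,y\in\mathbb F_q$. By (4), there are at most $t^2\le\ell^2$ tests. For $v\in V$, let the *atom* $A_{v,x,y}$ be the conjunction of the tests $T_{e,x,y}$ over all edges $e$ at $v$. A window $X$ then defines a list of labels for $v$:
$$L_X(v)=\{\beta : X\text{ satisfies }A_{v,x,\beta(x)}\text{ for all }x\in\mathbb F_q\}.$$
Call a label $\alpha$ *good* for the edge $e=(u,v)$ if $\pi_e(\alpha)$ is defined and lies in $L_X(v)$.

*Write the formula:* The formula $G$ expresses the following condition on $X$:

> For every $u\in U$ and every sequence $e_1,\dots,e_D$ of edges at $u$, repetitions allowed, some label is good for all of $e_1,\dots,e_D$.

For one sequence, this is a monotone Boolean function of at most $Dq^2$ atoms. From its truth table we can write it as a conjunction of at most $2^{Dq^2}$ disjunctions of atoms. Each atom has $2^{O(\lambda^2)}$ clauses, so expanding the disjunctions gives a positive formula with $2^{O(\lambda^2Dq^2)}$ clauses. There are at most $|E|^D\le\ell^D$ sequences. Hence $G$ can be written down in time $2^{\lambda^{O(1)}}$.

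*Satisfiable formulas:* Suppose that labels $\alpha_u$ and $\beta_v$ satisfy every edge. Consider the $|E|q\le t$ tests $T_{e,x,\beta_v(x)}$ with $e=(u,v)\in E$ and $x\in\mathbb F_q$. By Lemma 3.4(i), with probability at least $0.9$ some $X\in W$ satisfies them all. Then $\beta_v\in L_X(v)$ for every $v$, and $\alpha_u$ is good for every edge at $u$. Thus $X$ satisfies $G$.

*Unsatisfiable formulas:* Assume that the event in Lemma 3.4(ii) occurs and that some $X\in W$ satisfies $G$. We show that the value of the instance exceeds $\varepsilon$, which is impossible if $\psi$ is unsatisfiable.

Call an edge $e=(u,v)$ *heavy* if $|L_X(v)|\ge z$. Two distinct polynomials of degree less than $D$ agree at fewer than $D$ points. The graphs of $z$ labels in $L_X(v)$ therefore cover at least
$$zq-\binom z2D\ge zq/2$$
pairs $(x,y)$. So $X$ satisfies at least $zq/2$ of the tests belonging to each heavy edge. By (4), it satisfies fewer than $32\lambda t\le64\lambda|E|q$ tests altogether. Hence fewer than $128\lambda|E|/z=|E|/4$ edges are heavy.

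Next, every non-isolated $u\in U$ has a label $\alpha_u$ that is good for at least half of its edges. Otherwise, choose $D$ edges at $u$ independently and uniformly. The expected number of labels good for all of them would be less than $2^D2^{-D}=1$, and some sequence would violate the condition expressed by $G$.

It follows that more than a quarter of the edges $e=(u,v)$ satisfy both $\pi_e(\alpha_u)\in L_X(v)$ and $|L_X(v)|<z$. Give each $u$ the label $\alpha_u$. Give each $v$ a uniformly random label from $L_X(v)$, or any label if the list is empty. The expected fraction of satisfied edges exceeds $1/(4z)=\varepsilon$, as claimed.

*Specify the advice:* The algorithm needs $\ell$, $X_0$, $\lfloor t\rfloor$, and the sampling probability $1-2^{-1/a}$. It makes $\ell^{O(1)}$ random choices with this probability. Rounding the probability to $O(\lambda)$ bits therefore changes the output distribution by at most $0.1$ in total variation. The advice has $O(\ell)$ bits, and the output is correct with probability at least $0.8$. □

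*Proof (Theorem 3.1).* Fix $\ell\ge4$ and $r$ with $\mu(\ell,r)\ge1$, and put $k=\log\mu(\ell,r)$. Choose $m$ with $|W_m|=\mu(\ell,r)$. Apply Theorem 3.2 to $W_m$ with a parameter $\gamma_0$, and call the resulting constant $c_0$.

Suppose that a classification circuit of size $s$ handles all self-sets of up to $2^{\lambda^{c_0}}$ strings. Hardwire $m$ and the advice, and combine the reduction with Fact 2.3 and this circuit. Taking the majority of $O(n\log n)$ independent runs and fixing the random bits gives
$$\Gamma(n)\le2^{O(\lambda^{c_0})}\,s\qquad\text{whenever }n\ge1\text{ and }n^{1+\gamma_0}\lambda^{c_0}\le k. \tag{5}$$

(a) Take $\gamma_0=1$ and $n=\lfloor(k/\lambda^{c_0})^{1/2}\rfloor$. Quasi-polynomial classification circuits give $s\le2^{\lambda^{O(1)}}$. By (5) and H, either $n$ is bounded by a constant or $n^\delta\le\lambda^{O(1)}$. In both cases $k\le\lambda^{O(1)}$, with constants independent of $r$.

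(b) If the detectors matching $m$ can be listed, we check each of them against $S$. Conversely, suppose that classification takes quasi-polynomial time. By (a), $|W_m|$ is quasi-polynomial for every $m$. By Fact 2.3, we can decide whether a given positive formula is satisfied by a member of $W_m$.

We list $W_m$ one window at a time. Let $G$ consist of the complements of the windows found so far. Because $W_m$ is uniform, exactly the remaining windows satisfy $G$. If there is one, go through $i=1,\dots,\ell$ and add the clause $\{i\}$ whenever the formula stays satisfiable in $W_m$.

At the end, some remaining window contains all the added positions. It contains no other position, since that position would have been added in its turn. So each window is found with $\ell+1$ queries of quasi-polynomial length.

(c) Take $\gamma_0=\gamma/2$ and $c\ge c_0/\gamma_0^2$. If $k\ge\lambda^c$, then $\lambda^{c_0}\le k^{\gamma_0^2}$. Thus $n=\lfloor k^{1-\gamma_0}\rfloor$ meets the condition in (5). Since $k\ge2^c$, this $n$ is as large as H⁺ requires once $c$ is large enough. We obtain
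$$\log s\ge\delta\lfloor k^{1-\gamma_0}\rfloor-O(k^{\gamma_0^2})\ge k^{1-\gamma},$$
where the last inequality again holds for sufficiently large $c$. □

## 4. Negative Selection with Full-Length Detectors

A full-length detector has to avoid the self-set on all windows at once. With a third symbol available, it can imitate a chunk detector, and so it inherits the lower bounds.

**Theorem 4.1.** *Let $|\Sigma|\ge3$, and let $\mathcal W$ be any window rule. Parts (a) and (c) of Theorem 3.1 hold for $\mathcal W$, under H and H⁺ respectively, with $|\mathcal W(\ell,r)|$ in place of $\mu(\ell,r)$.*

*Proof.* Let $0,1,2\in\Sigma$, $m=0^\ell$ and $S\subseteq\{0,1\}^\ell$. We claim that $m$ is nonself if and only if some $X\in\mathcal W(\ell,r)$ satisfies $G(S,m)$.

Suppose that $d$ matches $m$ through the window $X$ and matches no member of $S$. Then $s[X]\ne m[X]$ for all $s\in S$, so $X$ satisfies $G(S,m)$.

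Conversely, let $X$ satisfy $G(S,m)$. Let $d$ have the symbol $0$ on $X$ and the symbol $2$ elsewhere. Then $d$ matches $m$. It agrees with each $s\in S$ only on a proper subset of $X$, hence on fewer than $r$ positions. So $d$ does not match $s$.

Every positive formula arises as $G(S,m)$ for such an $S$. Therefore (5) holds with $k=\log|\mathcal W(\ell,r)|$, and the proofs of (a) and (c) apply unchanged. □

A rule that tolerates mutations must have many windows, however they are arranged.

**Definition 4.2 (tolerance).** Obtain a mutated copy of a string $d$ by changing each position independently with probability $\eta$. The family $\mathcal W(\ell,r)$ *tolerates mutation rate* $\eta$ if $d$ matches the copy with probability at least $1/2$.

**Corollary 4.3.** *Let $|\Sigma|\ge3$, and let $\mathcal W$ be any window rule.*

*(a) Assume H. If $\mathcal W$ has classification circuits of quasi-polynomial size, then $\eta r\le(\log\ell)^{O(1)}$ whenever $\ell\ge4$ and $\mathcal W(\ell,r)$ tolerates mutation rate $\eta$.*

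*(b) Assume H⁺. For every $0<\gamma<1$ there is a constant $c$ with the following property. Suppose that $\ell\ge4$, that $\mathcal W(\ell,r)$ tolerates mutation rate $\eta$, and that $\eta r\ge\lambda^c$. Then every classification circuit for self-sets of up to $2^{\lambda^c}$ strings has size at least $2^{(\eta r)^{1-\gamma}}$.*

*Proof.* A fixed window escapes mutation with probability $(1-\eta)^r\le e^{-\eta r}$. By the union bound, tolerance implies $|\mathcal W(\ell,r)|\ge e^{\eta r}/2$. This is at least $2^{\eta r}$ when $\eta r\ge3$. Both parts now follow from Theorem 4.1. □

## 5. Negative Selection with Chunk Detectors of Variable Size

We now allow windows of different sizes. A chunk detector whose window lies inside another permitted window is redundant if all assignments to the windows are allowed. The meaningful question is therefore whether Theorem 3.1(a) extends from uniform families to antichains. It does not.

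**Theorem 5.1.** *There are antichains $W_\ell$ of subsets of $[\ell]$ with the following properties.*

*(a) For every constant $c$, infinitely many $\ell$ satisfy $|W_\ell|>2^{(\log\ell)^c}$.*

*(b) The chunk detectors $\{(X,u):X\in W_\ell,\ u\in\Sigma^X\}$ have classification circuits of quasi-polynomial size.*

The windows will be arranged in layers of increasing cardinality. The classifier searches the first few layers exhaustively. If the self-set eliminates all of them, then the survivors in the remaining layers turn out to be few, and a decoder can find them.

The decoder comes from the following lemma. Its construction and proof are standard [15, 16, 17, 18]. We include them to obtain the exact form that we need.

**Lemma 5.2.** *Let $K=2^\kappa$ and $2\le\kappa\le M\le K$, with $\kappa$ and $M$ integers. There is an explicit set $\Phi(K,M)$ of $2^{O(\kappa^6)}$ maps $\{0,1\}^K\to\{0,1\}^M$, each of whose output bits is a parity of $O(\kappa^2)$ input bits, with the following property.*

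*From any $A\subseteq\{0,1\}^M$ with $|A|\le2^{M-1}$, one can compute a list of strings in time $2^{O(M^6)}$. Every $x$ with $\varphi(x)\in A$ for all $\varphi\in\Phi(K,M)$ is within Hamming distance $K/(8\kappa)$ of a string on the list.*

*Proof.* *Construct the maps:* Let $h=16\kappa^2$ and $\nu=h\kappa$. We read a string of $\nu$ bits as a sequence $(i_1,\dots,i_h)\in[K]^h$ and put
$$\chi_x(i_1,\dots,i_h)=x_{i_1}\oplus\dots\oplus x_{i_h}.$$
Take a field with between $\nu$ and $2\nu$ elements, and $M$ distinct polynomials over it of degree less than $\lceil\log M\rceil$. Their graphs over $\nu$ fixed points are sets $I_1,\dots,I_M$ of size $\nu$, in a universe of size at most $2\nu^2$. Any two of these sets share at most $\log M$ elements. For every bit string $y$ indexed by this universe, $\Phi(K,M)$ contains the map
$$\varphi_y(x)=\bigl(\chi_x(y[I_1]),\dots,\chi_x(y[I_M])\bigr).$$

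Suppose that $\varphi_y(x)\in A$ for all $y$. We show that, given $A$, a string close to $x$ has a description of $O(M^6)$ bits.

*Predict the parities:* For $j=0,\dots,M$, consider a string whose first $j$ bits come from $\varphi_y(x)$ for a random $y$ and whose other bits are uniform. It lies in $A$ with probability at most $1/2$ for $j=0$, and with probability $1$ for $j=M$. So for some $j$, the step from $j-1$ to $j$ raises this probability by at least $1/(2M)$.

Given the first $j-1$ bits of $\varphi_y(x)$, append uniform bits $u_j,\dots,u_M$. Guess $u_j$ if the result lies in $A$, and $1-u_j$ otherwise. This guess equals $\chi_x(y[I_j])$ with probability at least $1/2+1/(2M)$.

Fix the appended bits and the bits of $y$ outside $I_j$ so that this bound is preserved. Each of the first $j-1$ bits now depends on at most $\log M$ bits of $y[I_j]$, so it can be stored in a table with at most $M$ entries. Write $\sigma(i)=(-1)^{x_i}$. We have obtained a function $P:[K]^h\to\{-1,1\}$, described by $O(M^2)$ bits, with
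$$\mathbb E\bigl[P(i_1,\dots,i_h)\,\sigma(i_1)\cdots\sigma(i_h)\bigr]\ge1/M .$$

*Predict single bits:* For $0\le j\le h$ and $\tau\in[K]^j$, let
$$F(\tau)=\mathbb E\bigl[P(\tau,i_{j+1},\dots,i_h)\,\sigma(i_{j+1})\cdots\sigma(i_h)\bigr],\qquad F_j=\max_{\tau\in[K]^j}|F(\tau)|.$$
The identity $F(\tau)=\mathbb E_i[\sigma(i)F(\tau,i)]$ gives $1/M\le F_0\le\dots\le F_h=1$. Put $\zeta=1/(16\kappa)$. Since $(1-\zeta)^h\le e^{-\kappa}\le1/M$, some $j<h$ satisfies $F_j\ge(1-\zeta)F_{j+1}$.

Fix $\tau$ attaining $F_j$. Let $T(i)=\pm F(\tau,i)$, with the sign chosen so that $\mathbb E_i[\sigma(i)T(i)]=F_j$. The quantity $1-\sigma(i)T(i)/F_{j+1}$ is nonnegative and has mean at most $\zeta$. By Markov's inequality, all but at most $2\zeta K=K/(8\kappa)$ indices $i$ satisfy
$$\sigma(i)T(i)\ge F_{j+1}/2\ge1/(2M).$$

By Hoeffding's inequality and a union bound, there is a single sample of $O(M^2\kappa)$ sequences $(i_{j+2},\dots,i_h)$ whose empirical averages approximate all $K$ values $T(i)$ with error less than $1/(2M)$. The signs of these averages reveal all but at most $K/(8\kappa)$ bits of $x$.

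*Compute the list:* The averages are determined by the description of $P$, by $\tau$ and the chosen sign, and by the sampled sequences together with their products $\sigma(i_{j+2})\cdots\sigma(i_h)$. These data have $O(M^2\kappa^4)\le O(M^6)$ bits. We try all possible data and list the resulting strings. Since $K\le2^M$, this takes time $2^{O(M^6)}$. □

*Proof (Theorem 5.1).* Fix a number $J\ge1$ of layers. Let $b\ge J$ be a power of two that is sufficiently large in terms of $J$. Put $\ell=2^b$, and identify $[\ell]$ with $\{0,1\}^b$. For $0\le j\le J$, let
$$K_j=b^{7^j},\qquad \kappa_j=\log K_j .$$
For large $b$ we have $\kappa_J\le b$. Thus $K_J\le\ell$, and $\Phi(K_j,K_i)$ is defined whenever $i<j$.

*Construct sets of positions:* For $x\in\{0,1\}^{K_j}$, define $Z_j(x)\subseteq[\ell]$ by $Z_0(x)=\{x\}$ and
$$Z_j(x)=\bigcup_{0\le i<j}\ \bigcup_{\varphi\in\Phi(K_j,K_i)}Z_i(\varphi(x)). \tag{6}$$
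Unfolding (6) shows that $Z_j(x)$ consists of the images of $x$ under a fixed collection of maps, each a composition of at most $J$ maps from Lemma 5.2. For fixed $J$, there are $2^{O(\log^6b)}$ such compositions, and each reads $O(b\log^{2J}b)$ bits of $x$. For large $b$, there are at most $\ell/2$ compositions, and each reads at most $b^2$ bits. In particular, $|Z_j(x)|\le\ell/2$, and $Z_j(x)$ can be computed in time polynomial in $\ell$.

*Choose codes:* For $j\ge1$, let $\omega$ be the power of two with $\kappa_j\le\omega<2\kappa_j$. Take a Reed–Solomon code over $\mathbb F_{2^\omega}$ of length $K_j/\omega$ and rate $1/2$, and write its symbols in binary. Every coset $C_j\subseteq\{0,1\}^{K_j}$ of this code has three standard properties:

- It has $2^{K_j/2}$ members.
- Any $K_j/(4\kappa_j)$ or fewer bits of a uniformly random member are jointly uniform.
- Its members can be decoded from $K_j/(8\kappa_j)$ bit errors in polynomial time.

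Given cosets $C_1,\dots,C_J$, define
$$\mathcal Z=\{Z_j(x):1\le j\le J,\ x\in C_j\}.$$
We claim that the cosets can be chosen so that
$$Z_J(y)\text{ contains no member of }\mathcal Z\text{ for at least half of all }y\in\{0,1\}^{K_J}. \tag{7}$$

Fix $y$ and $j$. If $Z_j(x)\subseteq Z_J(y)$, then $\varphi(x)\in Z_J(y)$ for all $\varphi\in\Phi(K_j,b)$, by the term $i=0$ of (6). Apply Lemma 5.2 with $A=Z_J(y)$. Since $K_j\ge b^7$, the number of such $x$ is, for large $b$, at most
$$2^{O(b^6)}(K_j+1)^{K_j/(8\kappa_j)}\le2^{K_j/8}\,2^{K_j/4}.$$
A uniformly random coset contains a given $x$ with probability $2^{-K_j/2}$. With random cosets, $Z_J(y)$ therefore contains a member of $\mathcal Z$ with probability at most $\sum_{j=1}^J2^{-K_j/8}\le1/2$. Averaging over $y$ proves the claim.

Fix cosets satisfying (7). Let $W_\ell$ consist of the complements of the inclusion-minimal members of $\mathcal Z$. This is an antichain.

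*Analyze the elimination of a layer:* Let $G$ be a positive formula with at most $n$ clauses, where $n\ge1$. Put
$$A_j(G)=\{x\in\{0,1\}^{K_j}: Z_j(x)\text{ contains no clause of }G\}.$$
A window satisfies $G$ exactly when its complement contains no clause, and containing no clause is inherited by subsets. Hence some member of $W_\ell$ satisfies $G$ if and only if $A_j(G)\cap C_j\ne\emptyset$ for some $j\ge1$.

For each position $v$, the condition $v\in Z_j(x)$ is a DNF in the bits of $x$ with at most $\ell2^{b^2}$ terms. The condition $x\notin A_j(G)$ is an OR, over the clauses, of ANDs of such conditions. It is thus computed by a circuit of depth four whose size has logarithm $O((b+\log n)^2)$.

Apply Theorem 2.5 to the uniform distribution on $C_j$. It gives a constant $c_1\ge1$, independent of $J$, such that
$$K_j\ge(b+\log n)^{c_1}\ \text{ and }\ A_j(G)\cap C_j=\emptyset\quad\Longrightarrow\quad|A_j(G)|\le2^{K_j}/4. \tag{8}$$

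*Count the windows:* Let $G$ have the minimal members of $\mathcal Z$ as its clauses, and let $n=|W_\ell|$. Then $A_J(G)\cap C_J=\emptyset$. On the other hand, (7) gives $|A_J(G)|\ge2^{K_J}/2$. So the first condition in (8) must fail for $j=J$, which means that
$$\log|W_\ell|>b^{7^J/c_1}-b. \tag{9}$$

*Classify:* By Fact 2.3, it suffices to decide whether $A_i(G)\cap C_i\ne\emptyset$ for some $i$, where $G=G(S,m)$ has at most $n$ clauses. Figure 1 shows the procedure.

```
Procedure CLASSIFY-BY-DECODING(G, n)
    j ← least index in {1,…,J} with K_j ≥ (b + log n)^{c_1}, or J if there is none
Search the small layers:
    for i = 1 to j do
        compute A_i(G) by exhaustive search
        if A_i(G) intersects C_i then output "nonself" and stop
Decode the large layers:
    for i = j+1 to J do
        compute the list of Lemma 5.2 for Φ(K_i, K_j) and A = A_j(G)
        for each string on the list do
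            run the decoder of C_i on this string
            if it returns some x in C_i ∩ A_i(G) then output "nonself" and stop
    output "self"
```

Figure 1: Classification for the antichain $W_\ell$.

The answer "nonself" is given only with a witness, so it is always correct. Conversely, suppose that the small layers contain no witness, but $x\in A_i(G)\cap C_i$ for some $i>j$. Then $j<J$, so both conditions in (8) hold and $|A_j(G)|\le2^{K_j}/4$.

By (6), $Z_j(\varphi(x))\subseteq Z_i(x)$ for all $\varphi\in\Phi(K_i,K_j)$, and so $\varphi(x)\in A_j(G)$. Lemma 5.2 therefore lists a string within distance $K_i/(8\kappa_i)$ of $x$. The decoder recovers $x$, and the procedure answers "nonself".

The choice of $j$ ensures that $K_j=K_{j-1}^7\le(b+\log n)^{7c_1}$. The running time is thus
$$2^{O(K_j^6)}(n\ell)^{O(1)}=2^{O((\log\ell+\log n)^{42c_1})},$$
with constants independent of $J$. Hardwiring $J$ and one representative of each coset gives circuits of quasi-polynomial size.

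Finally, carry out the construction for $J=1,2,\dots$ with increasing values of $b$. For all other lengths, put $W_\ell=\{[\ell]\}$. Part (b) follows from the running time bound, and part (a) follows from (9) because $b=\log\ell$. □

## 6. Conclusions

Under Hypothesis H, negative selection with fixed-size chunk detectors takes quasi-polynomial time exactly when enumerating the matching detectors does. Over at least three symbols, quasi-polynomial negative selection with full-length detectors likewise requires quasi-polynomially many windows at most. This excludes tolerance to a constant mutation rate once the windows have more than polylogarithmic size. With variable sizes, decoding can replace enumeration, and the circuit lower bound fails.

Three questions remain open. First, our reduction uses quasi-polynomially many self strings, so it does not give a corresponding dichotomy for polynomial time. Second, Theorem 4.1 needs a third symbol, and we do not know whether it holds for binary full-length detectors. Third, for full-length detectors we have only a necessary condition. It remains to determine which rules with few windows share the efficiency of the $r$-contiguous rule.
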